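\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Tmax}{\mathfrak{T}}
\newcommand{\Kw}{K_{\rm win}}
\newcommand{\Bm}{B_{\rm main}}
\newcommand{\Ci}{C_{\rm it}}
\newcommand{\Tsc}{\Theta_{\rm sc}}
\newcommand{\msc}{m_{\rm sc}}

\title{A short proof of contraction to a statistical floor for blockwise hard-EM on spatiotemporal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kresin, Clark, Davis and Hazelton showed that a blockwise hard-EM algorithm for an unlabelled superposition of two point processes contracts geometrically to a statistical floor. We give a short proof. The E-step is a plug-in classifier, and outside the ambiguous band its mistakes in excess of those of the Bayes rule form a single stochastic integral. A pointwise inequality bounds the compensator of this integral, and one Chernoff bound per block controls its fluctuation. No parameter net, per-flip likelihood expansion or stability estimate for decisive sets is needed. The proof uses a subset of the original assumptions and gives sharper error bounds. In particular, the E-step coefficient $L_s/b$ becomes $L_s\tanh(b)/b$, which stays bounded as the threshold $b$ tends to zero.
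\end{abstract}

\section{Introduction}

Infections and earthquakes trigger further events nearby \citep{hawkes}, so the effect of an intervention on such outcomes spreads beyond the region that was treated. \citet{kresin} model this spillover by writing the post-treatment data as a superposition of latent control and treatment processes. Causal effects are then functions of a parameter that must be estimated without knowing which process produced each event. Their main result (Theorem~5.1, stated in detail in their Supplement~S4.7) concerns a blockwise version of hard-EM \citep{celeux}. It shows that the label error and the parameter error control each other, so that both decay geometrically to a statistical floor.

The original proof, which is the only one we know, has several layers. A master event is built by applying Freedman's inequality over a parameter net and extending by Lipschitz continuity. The likelihood change under a single label flip is expanded in order to calibrate a penalty. Mislabelled events are then counted over four regions, one of which records how the decisive sets move with the iterate. That region requires a stability lemma and its own concentration assumption. The argument ends with a strong-concavity bound and a recursion.

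In this paper we keep those last two steps, which are standard, and replace the rest by a comparison with the Bayes rule. The net and the per-flip expansion turn out to be unnecessary for a greedy E-step. The comparison then removes the moving region, together with its stability lemma and its concentration assumption.

Our tools are classical. The comparison is a point-process form of the excess-risk identity for plug-in classifiers \citep[Theorem~2.2]{dgl}, and setting aside a band around the decision boundary is familiar from margin arguments \citep{audibert}. Plug-in rules have been used to classify whole point patterns \citep{pawlak}, whereas here the events of one realisation are classified. Contraction of a label error to that of an ideal procedure appears in \citet{lu} and \citet{gao}. Using fresh data at each iteration to avoid uniform bounds is the sample-splitting device of \citet{bwy}, with predictability here taking the place of independence.

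\subsection{Overview of our approach}

On each block the argument has three steps.
\begin{enumerate}[label=(\roman*),nosep]
\item We extend the E-step to a predictable rule defined at every point of the block, and write its excess mistakes outside the ambiguous band as an integral against $N_1-N_0$.
\item Contradicting the Bayes rule costs $|\lambda_1^\star-\lambda_0^\star|$ per unit volume. Outside the band this happens only where the fitted log-odds are wrong by at least half the true log-odds, so the cost is bounded by a multiple of the parameter error.
\item Strong concavity turns the label error back into a parameter error.
\end{enumerate}
Section~\ref{sec:framework} describes the model and algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on their scope. The Supplement contains the assumptions and all proofs.

\section{Framework and estimation}\label{sec:framework}

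\subsection{Point process notation}

The setting is that of \citet{kresin}. The window $D=(t^\ast,T]\times\mathcal S$ carries the finite measure $\dd\tau=\dd t\otimes\dd\mu(x)$, and $|W|$ is the measure of $W\subseteq D$. We take $|D|>1$. The observed process $N=N_0+N_1$ has finitely many events $\gamma_i=(t_i,x_i)$, at distinct times, with latent labels $r_i^\star\in\{0,1\}$. Predictability refers throughout to the oracle filtration $(\mathcal G_t)$, which records the events and their true labels.

For $\theta$ in a compact convex set $\Theta_\circ\subset\mathbb R^p$, the model specifies predictable intensities $\lambda_k(\tau;\theta)$, $k=0,1$. The true intensity of $N_k$ is $\lambda_k^\star=\lambda_k(\cdot\,;\theta^\star)$, where $\theta^\star\in\Theta_\circ$, and $\lambda^\star=\lambda_0^\star+\lambda_1^\star$. Replacing the true labels of past events by a candidate labelling $r$ gives the label-induced intensities $\widehat\lambda_k^r(\tau;\theta)$. All intensities are positive and continuous in $\theta$. The oracle and label-induced log-likelihood ratios (LLRs) are
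\[
s_\theta(\tau)=\log\frac{\lambda_1(\tau;\theta)}{\lambda_0(\tau;\theta)},\qquad
\tilde s_\theta(\tau;r)=\log\frac{\widehat\lambda^r_1(\tau;\theta)}{\widehat\lambda^r_0(\tau;\theta)},
\]
and we abbreviate $s^\star=s_{\theta^\star}$. A threshold $b>0$ defines the oracle decisive sets and the ambiguous band,
\[
S^+=\{s^\star\ge b\},\qquad S^-=\{s^\star\le-b\},\qquad \mathcal A=\{|s^\star|\le 2b\}.
\]

\subsection{Blockwise hard-EM}

Deterministic times $t^\ast=u_0<\dots<u_\Tmax=T$ define blocks $D_m=(u_{m-1},u_m]\times\mathcal S$ and prefixes $D^{(m)}=(t^\ast,u_m]\times\mathcal S$. The normalised complete-data log-likelihood on a prefix is
\[
f_r^{(m)}(\theta)=\frac1{|D^{(m)}|}\bigg\{\sum_{i:\,t_i\le u_m}\log\widehat\lambda^r_{r_i}(\gamma_i;\theta)-\int_{D^{(m)}}\big(\widehat\lambda_0^r+\widehat\lambda_1^r\big)(\tau;\theta)\,\dd\tau\bigg\}.
\]
Let $\Tsc$ be the intersection of $\Theta_\circ$ with a closed ball centred at $\theta^\star$. Fix a penalty level $\alpha\ge0$, an intensity envelope $\Kw>0$ and a warm start $\theta^{(0)}\in\Tsc$. For $m=0,\dots,\Tmax-1$ the algorithm takes two steps.

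\emph{E-step.} Extend $r^{(m)}$ to $r^{(m+1)}$ by labelling the events of $D_{m+1}$ in time order. An event at $\tau$ receives label $1$ if
\begin{equation}\label{eq:rule}
\sigma_m(\tau)=\tilde s_{\theta^{(m)}}(\tau;r^{(m+1)})+\alpha\Kw\big(\1\{s_{\theta^{(m)}}(\tau)\ge b\}-\1\{s_{\theta^{(m)}}(\tau)\le-b\}\big)
\end{equation}
is positive, and label $0$ if it is negative. Ties are broken by a fixed measurable rule, which may use the location and the past. Only labels of earlier events enter \eqref{eq:rule}. This is the greedy rule of \citet{kresin}, since $\sigma_m$ is the difference between their penalised objectives for the two labels.

\emph{M-step.} Take $\theta^{(m+1)}$ to be a maximiser of $f^{(m+1)}_{r^{(m+1)}}$ over $\Tsc$.

\section{Finite-sample theory}\label{sec:theory}

Let $H_m$ be the number of mislabelled events in $D_m$. The prefix mislabelling rates and the weights of the schedule are
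\[
e_m=\frac{H_1+\dots+H_m}{|D^{(m)}|},\quad e_0=0,\qquad
\omega_m=\frac{|D^{(m)}|}{|D^{(m+1)}|},\qquad \omega=\max_{0\le m<\Tmax}\omega_m<1 .
\]
The assumptions, stated in Supplement~\ref{sec:assumptions}, hold on an event $E$ and supply the following constants: the alignment slack $\Delta_s$ between the two LLRs, the LLR Lipschitz constant $L_s$, the oracle-minority rates $\eta_\pm$, a concentration constant $\Ci$, the M-step sensitivity $\Bm$ and the M-step noise levels $\xi_m$. Put
\[
\varepsilon_{b,m}=\eta_+(|D_{m+1}|;b)+\eta_-(|D_{m+1}|;b)+\frac{N(\mathcal A\cap D_{m+1})}{|D_{m+1}|},\qquad
\delta_m=5\Ci\sqrt{\frac{\Kw\log|D|}{|D_{m+1}|}} .
\]

\begin{theorem}[Contraction to a statistical floor]\label{thm:main}
Suppose that Assumptions~\ref{ass:pred}--\ref{ass:curv} hold and that $b+\alpha\Kw\ge\Delta_s$. Fix any $A\ge L_s\tanh(b)/b$. Then the following statements hold on $E$, outside an event of probability at most $\Tmax|D|^{-\Ci^2}$. For $0\le m<\Tmax$,
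\begin{align}
H_{m+1}/|D_{m+1}|&\le A\|\theta^{(m)}-\theta^\star\|+\varepsilon_{b,m}+\delta_m,\label{eq:block}\\
e_{m+1}&\le\omega_me_m+(1-\omega_m)\big(A\|\theta^{(m)}-\theta^\star\|+\varepsilon_{b,m}+\delta_m\big),\label{eq:prefix}\\
\|\theta^{(m+1)}-\theta^\star\|&\le\Bm e_{m+1}+\xi_{m+1}.\label{eq:param}
\end{align}
If $\rho=\omega+(1-\omega)A\Bm<1$, then for $1\le m\le\Tmax$,
\begin{equation}\label{eq:geom}
e_m\le\rho^{m-1}e_1+F_m,\qquad
\|\theta^{(m)}-\theta^\star\|\le\Bm\big(\rho^{m-1}e_1+F_m\big)+\xi_m,
\end{equation}
where $F_1=0$ and, for $m\ge2$,
\[
F_m=\frac{\max_{1\le j<m}(A\xi_j+\varepsilon_{b,j}+\delta_j)}{1-A\Bm}.
\]
\end{theorem}

The original result follows by enlarging the constants. It is expressed through a level $z_{\rm Fr}$ of order $\log|D|$, which satisfies $z_{\rm Fr}\ge\log|D|$ for large windows.

\begin{corollary}[The theorem of Kresin et al.]\label{cor:orig}
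Under the hypotheses of Theorem~5.1 of \citet{kresin}, there is $\eta''>0$ such that, for all large $|D|$, the conclusions of Theorem~\ref{thm:main} hold with probability at least $1-|D|^{-\eta''}$ and with their constants. That is, $A=L_s/b$, the band term in $\varepsilon_{b,m}$ is doubled, $\delta_m=6\Ci(\Kw z_{\rm Fr}/|D_{m+1}|)^{1/2}$, the denominator of $F_m$ is $1-\rho$, and $\Bm$ and $\xi_m$ are given by \eqref{eq:their}.
\end{corollary}

\subsection{When does the error contract?}

The condition $\rho<1$ is equivalent to $A\Bm<1$. With $A=L_s/b$ it reads $L_s\Bm<b$, which becomes harder to meet as the band is narrowed. With $A=L_s\tanh(b)/b\le L_s$, the single condition $L_s\Bm<1$ serves for every $b$. When $b\ge\Delta_s$, as the original hypotheses require, the theorem also allows $\alpha=0$, so that the E-step uses no oracle information.

\subsection{Consequences for causal estimands}

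Suppose that a causal functional satisfies $|\Psi(\theta)-\Psi(\theta^\star)|\le L_\Psi\|\theta-\theta^\star\|$, as those of \citet{kresin} do under their intervention Lipschitz assumption. Then the error of $\Psi(\theta^{(m)})$ is at most $L_\Psi$ times the second bound in \eqref{eq:geom}. Their plug-in guarantees therefore inherit the sharper constants.

\section{Discussion}\label{sec:discussion}

Measuring the E-step against the Bayes rule reduces its analysis to one stochastic integral per block. The integral is signed, because a disagreement with the Bayes rule sometimes happens to be correct, and this cancellation produces the factor $\tanh b$. Our contribution concerns the contraction theorem itself. Verifying its assumptions for a given model is a separate task, and, as in the original, the result applies to hard-EM with a localised M-step rather than to the stochastic EM used in practice.

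\section*{Supplement}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

\subsection{Structural assumptions}\label{sec:assumptions}

Every condition below is taken from \citet{kresin}; Supplement~\ref{sec:verify} gives the correspondence. All constants are deterministic and nonnegative, and $\Ci,\msc>0$.

\begin{assumption}[Predictable updates]\label{ass:pred}
For each $m$, the iterate $\theta^{(m)}$ is $\mathcal G_{u_m}$-measurable, and $\widehat\lambda_k^{r^{(m)}}(\cdot\,;\theta)$ is predictable on $D^{(m)}$ for all $k$ and $\theta$.
\end{assumption}

\begin{assumption}[Alignment and Lipschitz LLR]\label{ass:llr}
On $E$, for every $\theta\in\Tsc$, labelling $r$ and block $W$,
\begin{gather}
|\tilde s_\theta(\tau;r)-s_\theta(\tau)|\le\Delta_s\quad\text{for a.e.\ }\tau\in D,\label{eq:align}\\
\int_W|s_\theta-s^\star|\,\lambda^\star\,\dd\tau\le L_s|W|\,\|\theta-\theta^\star\|.\label{eq:lip}
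\end{gather}
\end{assumption}

\begin{assumption}[Envelope and oracle counts]\label{ass:counts}
On $E$, we have $\lambda^\star\le\Kw$ throughout $D$, and for every block $W$, with $d_W=\Ci(\Kw|W|\log|D|)^{1/2}$,
\begin{gather}
N_0(S^+\cap W)+N_1(S^-\cap W)\le\{\eta_+(|W|;b)+\eta_-(|W|;b)\}|W|+2d_W,\label{eq:minority}\\
N(S^\pm\cap W)\le\int_{S^\pm\cap W}\lambda^\star\,\dd\tau+d_W.\label{eq:total}
\end{gather}
\end{assumption}

\begin{assumption}[Curvature, score and label sensitivity]\label{ass:curv}
On $E$, for $1\le m\le\Tmax$, the functions $f_\star=f^{(m)}_{r^\star}$ and $f=f^{(m)}_{r^{(m)}}$ are differentiable on $\Tsc$, and
\begin{gather}
\{\nabla f_\star(\theta)-\nabla f_\star(\theta')\}^\top(\theta'-\theta)\ge\msc\|\theta'-\theta\|^2\qquad(\theta,\theta'\in\Tsc),\label{eq:concave}\\
\|\nabla f_\star(\theta^\star)\|\le\msc\xi_m,\qquad
\|\nabla f(\theta^{(m)})-\nabla f_\star(\theta^{(m)})\|\le\msc\Bm e_m.\label{eq:score}
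\end{gather}
\end{assumption}

\subsection{A Chernoff bound}

We need one standard estimate, a weak form of the inequality of \citet{freedman}. Its proof uses only the fact that the integral of a locally bounded predictable function against $\dd N_k-\lambda_k^\star\,\dd\tau$ is a local martingale \citep[Chapter~VIII]{bremaud}.

\begin{lemma}[Fluctuation of a signed count]\label{lem:chernoff}
Let $h$ be predictable and vanish outside a block $W$, with $|h|\le1$. Put $R=\int h\,\dd(N_1-N_0)$ and $\bar R=\int h\,(\lambda_1^\star-\lambda_0^\star)\,\dd\tau$. For constants $0<d\le v$,
\[
\mathbb P\Big(R-\bar R\ge2d,\ \int_W\lambda^\star\,\dd\tau\le v\Big)\le e^{-d^2/v}.
\]
\end{lemma}

\begin{proof}
Set $a=d/v\le1$, $g_1=ah$, $g_0=-ah$ and
\[
X_u=\exp\sum_{k=0}^1\int_{(t^\ast,u]\times\mathcal S}\big\{g_k\,\dd N_k-(e^{g_k}-1)\lambda_k^\star\,\dd\tau\big\}.
\]
Event times are distinct, so $\dd X=X_-\sum_k(e^{g_k}-1)(\dd N_k-\lambda_k^\star\,\dd\tau)$. Thus $X$ is a nonnegative local martingale started at $1$, and $\mathbb EX_T\le1$. Since $e^y-1\le y+y^2$ for $|y|\le1$, on the event in question
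\[
\log X_T\ge a(R-\bar R)-a^2\int_W\lambda^\star\,\dd\tau\ge2ad-a^2v=d^2/v .
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{E-step bound via comparison with the Bayes rule}

\begin{proposition}[Mistakes on one block]\label{prop:E}
Under the hypotheses of Theorem~\ref{thm:main}, for each $0\le m<\Tmax$, the probability that $E$ occurs and \eqref{eq:block} fails is at most $|D|^{-\Ci^2}$.
\end{proposition}

\begin{proof}
Write $W=D_{m+1}$, $\theta=\theta^{(m)}$, $d=d_W$ and $v=\Kw|W|$. For $\tau\in W$, let $c(\tau)$ be the label that the E-step would give to an event at $\tau$, and let $c^\star=\1\{s^\star>0\}$ be the Bayes rule. Both are predictable, by Assumption~\ref{ass:pred} and continuity of the intensities in the parameter. Define $R$ and $\bar R$ as in Lemma~\ref{lem:chernoff}, with
\[
h=(c^\star-c)\,\1_{W\setminus\mathcal A}.
\]
For $k\in\{0,1\}$ we have $\1\{c\ne k\}-\1\{c^\star\ne k\}=(2k-1)(c^\star-c)$. Hence $R$ is the number of mistakes of $c$ minus the number of mistakes of $c^\star$ on $W\setminus\mathcal A$, and
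\begin{equation}\label{eq:split}
H_{m+1}\le N(\mathcal A\cap W)+N_0(S^+\cap W)+N_1(S^-\cap W)+R .
\end{equation}

We first bound $\bar R$ on $E$. By \eqref{eq:rule} and \eqref{eq:align}, for a.e.\ $\tau\in W$,
\[
s_\theta>b\ \Longrightarrow\ \sigma_m>b-\Delta_s+\alpha\Kw\ge0\ \Longrightarrow\ c=1,
\]
and likewise $s_\theta<-b$ implies $c=0$. So at almost every point where $h\ne0$, either $s^\star>2b$ and $s_\theta\le b$, or $s^\star<-2b$ and $s_\theta\ge-b$. In both cases $y=|s^\star|/2$ satisfies $b<y\le|s_\theta-s^\star|$. As $\tanh(y)/y$ is decreasing, at these points
\[
|\lambda_1^\star-\lambda_0^\star|=\lambda^\star\tanh y\le\frac{\tanh b}{b}\,|s_\theta-s^\star|\,\lambda^\star .
\]
Integrating and using \eqref{eq:lip} gives $\bar R\le A|W|\,\|\theta-\theta^\star\|$.

We next pass to $R$, noting that $\int_W\lambda^\star\,\dd\tau\le v$ on $E$. If $d\le v$, Lemma~\ref{lem:chernoff} gives $R\le\bar R+2d$ on $E$, outside an event of probability at most $e^{-d^2/v}=|D|^{-\Ci^2}$. If $d>v$, then \eqref{eq:total} gives $R\le N(S^+\cap W)+N(S^-\cap W)\le v+2d\le3d$ on $E$. In either case
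\[
R\le A|W|\,\|\theta-\theta^\star\|+3d .
\]
Substitute this and \eqref{eq:minority} into \eqref{eq:split}, and divide by $|W|$. Since $5d/|W|=\delta_m$, we obtain \eqref{eq:block}.
\end{proof}

The observation that $b+\alpha\Kw\ge\Delta_s$ fixes the greedy label wherever $s_\theta$ is decisive is due to \citet[Supplement~S4.4]{kresin}. We use it only under an integral against $\dd\tau$, so the null sets permitted by \eqref{eq:align} need no separate treatment.

\subsection{M-step bound and contraction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:E} and a union bound over the $\Tmax$ blocks give \eqref{eq:block}. Inequality \eqref{eq:prefix} follows because $e_{m+1}=\omega_me_m+(1-\omega_m)H_{m+1}/|D_{m+1}|$.

For \eqref{eq:param}, fix $1\le m\le\Tmax$, take $f$ and $f_\star$ as in Assumption~\ref{ass:curv}, and put $w=\theta^{(m)}-\theta^\star$. Since $\theta^{(m)}$ maximises $f$ on a convex set containing $\theta^\star$, we have $\nabla f(\theta^{(m)})^\top w\ge0$. Adding this to \eqref{eq:concave} and using \eqref{eq:score},
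\[
\msc\|w\|^2\le\big\{\nabla f_\star(\theta^\star)+\nabla f(\theta^{(m)})-\nabla f_\star(\theta^{(m)})\big\}^\top w\le\msc(\xi_m+\Bm e_m)\|w\| .
\]

Combining \eqref{eq:prefix} and \eqref{eq:param} gives, for $1\le j<\Tmax$,
\begin{equation}\label{eq:rec}
e_{j+1}\le\rho_je_j+(1-\omega_j)(A\xi_j+\varepsilon_{b,j}+\delta_j),\qquad\rho_j=\omega_j+(1-\omega_j)A\Bm .
\end{equation}
Suppose $\rho<1$, so that $A\Bm<1$ and $0\le\rho_j\le\rho$. Since $1-\rho_j=(1-\omega_j)(1-A\Bm)$, inequality \eqref{eq:rec} implies $e_{j+1}-F_m\le\rho_j(e_j-F_m)$ for $1\le j<m$. Hence $e_m-F_m\le\rho^{m-1}e_1$. This is the first bound in \eqref{eq:geom}, and \eqref{eq:param} gives the second.
\end{proof}

\section{Verification under the original hypotheses}\label{sec:verify}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
The conventions of Section~\ref{sec:framework} are contained in the setup of \citet{kresin} and in their activity, margin, positivity and warm-start assumptions. Our other conditions are the following parts of their Supplement~S4.2, read on blocks and prefixes as in their theorem.

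\begin{center}\small
\begin{tabular}{@{}lp{0.66\textwidth}@{}}
\toprule
Condition here & Original assumption\\
\midrule
Assumption~\ref{ass:pred} & Predictable blockwise updates\\
\eqref{eq:align} & Uniform score alignment\\
\eqref{eq:lip} & LLR Lipschitz in $\theta$\\
$\lambda^\star\le\Kw$ & Window envelope\\
\eqref{eq:minority} & Minority mass on $S^\pm$, with concentration about the means\\
\eqref{eq:total} & Concentration about the compensators, for $S^\pm$ only\\
\eqref{eq:concave}, first part of \eqref{eq:score} & Local strong concavity and near-zero score at $r^\star$\\
Second part of \eqref{eq:score} & Label-to-score Lipschitz\\
Differentiability of $f$ & M-step optimality condition and differentiability\\
\bottomrule
\end{tabular}
\end{center}

In terms of their constants $\bar C_0,\bar C_1,\bar C_2$ and $C_{\rm sc}$, the bounds in \eqref{eq:score} are exactly the assumed ones when
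\begin{equation}\label{eq:their}
\Bm=\frac{\bar C_0\Kw+\bar C_1\sqrt{\Kw z_{\rm Fr}}+\bar C_2z_{\rm Fr}}{\msc},\qquad
\xi_m=\frac{C_{\rm sc}}{\msc}\bigg(\sqrt{\frac{\Kw z_{\rm Fr}}{|D^{(m)}|}}+\frac{z_{\rm Fr}}{|D^{(m)}|}\bigg).
\end{equation}
Their condition on $(b,\alpha)$ has $\alpha\ge0$ and includes $b\ge\Delta_s+C_{\rm dr,0}-\kappa_b$ with $\kappa_b\in[0,C_{\rm dr,0}]$. It therefore implies $b+\alpha\Kw\ge\Delta_s$.

Let $E$ be the intersection of the finitely many events on which the listed assumptions hold. By hypothesis, $\mathbb P(E^c)=O(|D|^{-\eta})$ for some $\eta>0$, and $\Tmax=\lceil\Ci\log|D|\rceil$. Apply Theorem~\ref{thm:main} with $A=L_s/b$. Its conclusions fail with probability at most $\mathbb P(E^c)+\Tmax|D|^{-\Ci^2}$, which is below $|D|^{-\eta''}$ for any $0<\eta''<\min(\eta,\Ci^2)$ and all large $|D|$. The event on which they hold takes the place of the original master event, whose probability guarantee has this same form.

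Finally, $\log|D|\le z_{\rm Fr}$, and $1-\rho=(1-\omega)(1-A\Bm)\le1-A\Bm$ when $\rho<1$. So the remaining substitutions can only enlarge the right-hand sides of \eqref{eq:block}--\eqref{eq:geom} and \eqref{eq:rec}.
\end{proof}

Neither the original single-flip locality assumption nor the assumed concentration on iterate-dependent disagreement sets has been used.

\end{document}
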